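# Reducing the estimation of maximum entropy distributions to that of their marginals, with application to order statistics

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We consider a $d$-dimensional random vector whose distribution has maximum entropy given its unknown marginals and a known support constraint. The constraint may be any measurable set, or a nonnegative cost as in the multi-marginal Schrödinger problem. From $n$ joint observations and any fixed guesses of the marginal densities, we build an estimator whose Kullback-Leibler risk is at most the sum of the errors of the $d$ guesses plus an explicit remainder. The remainder depends only on the strength of the dependence. It tends to zero if the mutual information is finite, and it is $O(\log n/n)$ if the $\chi^2$-information is finite. No smoothness, positivity or spectral gap is assumed. When the marginals range freely over $d$ classes, the minimax cumulative risk equals the sum of the $d$ marginal ones, up to the corresponding remainder.

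For $d\ge3$, $s$-Hölder marginals bounded below, and dependence ratios with tail exponent $\alpha$, the minimax risk under the worst constraint has exact order $d\,n^{-\min(\alpha,\,2s/(2s+1))}$. With separate samples of the marginals in place of joint observations, it remains of order $d$ for all $n$. We have no efficient algorithm for the general estimator, but for the ordering constraint we give an explicit estimator with a similar guarantee.

## 1 INTRODUCTION

Uncertainty studies often start from good knowledge of each input variable, a physical constraint linking the variables, and a few records in which all of them were measured together. The least informative model compatible with the marginals and the constraint is the maximum entropy distribution. It is determined by $d$ marginal densities, so one may hope to estimate it for the price of these densities.

Butucea, Delmas, Dutfoy, & Fischer (2015) took up this question for the constraint $0\le x_1\le\dots\le x_d\le1$. The density then has a product form $\exp(\sum_i\ell_i(x_i))$ on its support. They obtain univariate rates in probability when the $\ell_i$ are bounded and have Sobolev regularity larger than $d$, and an adaptive version is given in (Butucea et al. 2018b). The method uses polynomials designed for the simplex. As in the log-additive models of (Stone 1994), the regularity is imposed on the $\ell_i$. These functions are not what the modeller knows, and they are unbounded already for exponential marginals.

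Another route is to estimate the marginals and solve the entropy problem for the estimates. For regular costs, stability of the solution is studied in (Eckstein & Nutz 2022) and (Yao, Kim, & Schiebinger 2026), and statistical rates in (Stromme 2023) and (Rigollet & Stromme 2025). We shall see that for $d\ge3$ no method based on separate marginal samples works uniformly over support constraints.

We show that joint observations remove this obstacle. Let $f$ be a maximum entropy density for a known constraint, let $f_i$ be its marginals, and let $g_i$ be any fixed densities. From $n$ observations of $f$ we construct $\hat f_n$ such that

$$\mathbb E\,D(f\|\hat f_n)\le\sum_{i=1}^dD(f_i\|g_i)+\chi^2(f)\,\frac{1+\log(n+1)}{n+1}.\tag{1}$$

Here $D$ is the Kullback-Leibler divergence and $\chi^2(f)$ is the $\chi^2$-information defined in Section 2. Kullback-Leibler bounds for the marginals thus transfer to the joint density with constant one. Theorem 3.1 also covers infinite $\chi^2(f)$ and misspecified models. Theorems 3.3 and 3.5 give corresponding lower bounds.

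The idea is to describe a sample by its $d$ unordered columns and by the way they are arranged into rows. Under maximum entropy the conditional law of the arrangement is known, and treating the columns as independent costs little.

Several ingredients have precedents. For product forms, this conditional law underlies the permutation tests of (Efron & Petrosian 1999), the conditional likelihood of (Sei & Yano 2024) and the discrete Schrödinger bridges of (Harchaoui, Liu, & Pal 2024). The dependence between two unordered columns is the broken sample problem, where second moment formulas are available under finite $\chi^2$-information (Bai & Hsing 2005; Jiao, Wu, & Xu 2025). The passage from a law on samples to an estimator is that of (Barron 1987) and (Yang & Barron 1999). To our knowledge, the reduction (1) and the minimax results are new.

Section 2 defines the model and the remainder. Section 3 presents the estimator and the main results, which are proved in Sections 4 and 5. Section 6 treats order statistics, Lipschitz costs and hidden constraints.

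## 2 MAXIMUM ENTROPY DISTRIBUTIONS WITH GIVEN MARGINALS

Let $d\ge2$ and $E=E_1\times\dots\times E_d$, where each $E_i$ is a Polish space with a $\sigma$-finite Borel measure. Densities are taken with respect to these measures or their products, and have finite values. For a density $f$ on $E$ with marginals $f_i$, put $\pi_f(x)=\prod_if_i(x_i)$. We write $D(f\|g)=\int f\log(f/g)$.

The constraint is described by a measurable kernel $K:E\to[0,1]$. Set

$$\mathcal I_K(f)=D(f\|\pi_f)+\int f\log(1/K)\in[0,\infty].$$

**Definition 2.1.** *If $\mathcal I_K(f)<\infty$, the entropy deficit of $f$ is*

$$\Delta_K(f)=\mathcal I_K(f)-\inf\{\mathcal I_K(f'):f'\text{ has the same marginals as }f\}.$$

*Otherwise $\Delta_K(f)=\infty$. The set of maximum entropy densities is $\mathcal M(K)=\{f:\Delta_K(f)=0\}$.*

Suppose that $K=\mathbf 1_S$, that $f$ is carried by $S$, and that the marginals have finite Shannon entropy $H$. Then $\mathcal I_K(f)=\sum_iH(f_i)-H(f)$, so this is the usual notion. For $K=e^{-W/\varepsilon}$ we recover entropic optimal transport with cost $W$. If some density with the given marginals has finite $\mathcal I_K$, then a unique minimizer exists (Csiszár 1975, Theorem 2.1).

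Let $\mathcal P(K)$ be the set of densities of product form $K(x)\prod_ia_i(x_i)$, with $a_i:E_i\to[0,\infty)$ measurable. To treat both models at once, we put

$$\delta_K(f)=\min\Big(\Delta_K(f),\ \inf_{h\in\mathcal P(K)}D(f\|h)\Big).$$

This vanishes on $\mathcal M(K)\cup\mathcal P(K)$.

Let $X$ have density $f$. Write $x_{<i}=(x_1,\dots,x_{i-1})$, and let $f_{1:i}$ be the density of $(X_1,\dots,X_i)$. For $2\le i\le d$ the dependence ratios are

$$c_i(x_{<i},x_i)=\frac{f_{1:i}(x_{<i},x_i)}{f_{1:i-1}(x_{<i})f_i(x_i)},\qquad C_i=c_i(X_{<i},X_i),$$

with $c_i=0$ where the denominator vanishes. We have $\mathbb E\log C_i\ge0$ and $\sum_i\mathbb E\log C_i=D(f\|\pi_f)$. Define

$$\chi^2(f)=\sum_{i=2}^d(\mathbb EC_i-1),\qquad r_N(f)=\sum_{i=2}^d\sum_{m=1}^N\mathbb E\log\frac{C_i+m-1}{m}.\tag{2}$$

By concavity each term of $r_N$ is at least $m^{-1}\mathbb E\log C_i\ge0$. We shall also use the tail condition

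$$\mathbb P(C_i>t)\le(A/t)^\alpha\quad\text{for all }t>0,\ 2\le i\le d.\tag{3}$$

**Lemma 2.2.** *If $D(f\|\pi_f)<\infty$, then $r_N(f)/N\to0$. We always have $r_N(f)\le\chi^2(f)(1+\log N)$. Under (3) with $0<\alpha<1$,*

$$r_N(f)\le\frac{(d-1)A^\alpha}{\alpha(1-\alpha)^2}\,N^{1-\alpha}.$$

*Proof.* For $m\ge2$ the logarithm in (2) is bounded in absolute value by $\log2+\log^+C_i$, and it tends to $0$ as $m\to\infty$. Dominated convergence gives the first claim. The second follows from $\log(1+u)\le u$. For the third, sum over $m$ the bound

$$\mathbb E\log\Big(1+\frac{C_i}m\Big)=\int_0^\infty\frac{\mathbb P(C_i>t)}{m+t}\,dt\le\frac{(A/m)^\alpha}{\alpha(1-\alpha)}.\qquad\square$$

## 3 ESTIMATION OF $f$ BY REARRANGEMENT OF THE SAMPLE

We view $\mathbf x\in E^N$ as an array with rows $x^1,\dots,x^N$ and columns $\mathbf x_1,\dots,\mathbf x_d$. Let $\Gamma$ be the group of the $(N!)^d$ maps which permute the entries within each column. These maps preserve the reference measure. A function is *invariant* if it is unchanged by $\Gamma$, and we write $\bar\varphi(\mathbf x)=|\Gamma|^{-1}\sum_{\sigma\in\Gamma}\varphi(\sigma\mathbf x)$.

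With $K^{\otimes N}(\mathbf x)=\prod_jK(x^j)$, define

$$\Lambda=K^{\otimes N}\big/\,\overline{K^{\otimes N}},$$

and set $\Lambda=1$ where the denominator is zero. Then $\bar\Lambda=1$. Hence $U\Lambda$ is a density for every invariant density $U$.

Given densities $g_i$ on $E_i$, let $g(x)=\prod_ig_i(x_i)$, $N=n+1$ and $Q=g^{\otimes N}\Lambda$. For $K=\mathbf 1_S$, the law $Q$ is obtained by drawing the columns independently and then choosing uniformly a rearrangement with all rows in $S$, if there is one. Let $Q_m$ be the density of the first $m$ rows under $Q$, with $Q_0=1$. For observations $X^1,\dots,X^n$, our estimator is

$$\hat f_n(y)=\frac1{n+1}\sum_{m=0}^n\frac{Q_{m+1}(X^1,\dots,X^m,y)}{Q_m(X^1,\dots,X^m)}.\tag{4}$$

A ratio with zero denominator is replaced by $g(y)$. There is no tuning parameter.

**Theorem 3.1.** *Let $K:E\to[0,1]$ be measurable, let $g_1,\dots,g_d$ be fixed densities, and let $X^1,\dots,X^n$ be i.i.d. with any density $f$ on $E$. Then*

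$$\mathbb E\,D(f\|\hat f_n)\le\delta_K(f)+\sum_{i=1}^dD(f_i\|g_i)+\frac{r_{n+1}(f)}{n+1}.\tag{5}$$

*Remark 3.2.* For $f\in\mathcal M(K)$ the first term is zero, the last tends to zero, and Lemma 2.2 gives (1). By conditioning, the $g_i$ may be estimators computed from data independent of $X^1,\dots,X^n$. Their errors are then replaced by their risks.

The next result shows that the sum of the marginal costs is the right leading term for each fixed kernel. For a class $\mathcal F$ of densities let

$$\mathcal R_N(\mathcal F)=\inf_Q\sup_{f\in\mathcal F}D(f^{\otimes N}\|Q),$$

where $Q$ ranges over all densities for $N$ observations. By the chain rule, this is the minimax value of the cumulative risk $\sum_{m=0}^{N-1}\mathbb E\,D(f\|\hat f_m)$ over all sequences of estimators.

**Theorem 3.3.** *Let $\mathcal F\subset\mathcal M(K)\cup\mathcal P(K)$ be nonempty. Assume that the set of marginals $\{(f_1,\dots,f_d):f\in\mathcal F\}$ is a product $\mathcal F_1\times\dots\times\mathcal F_d$. Then for all $N\ge1$,*

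$$\sum_{i=1}^d\mathcal R_N(\mathcal F_i)\le\mathcal R_N(\mathcal F)\le\sum_{i=1}^d\mathcal R_N(\mathcal F_i)+\sup_{f\in\mathcal F}r_N(f).$$

For the usual nonparametric classes, $\mathcal R_N(\mathcal F_i)$ grows like a power of $N$. If $\chi^2$ is bounded on $\mathcal F$, the two bounds differ by $O(\log N)$, so the exact asymptotic constants add up as well.

*Remark 3.4.* A gap of order $\log N$ can occur. Take $E=\{0,1\}^2$ with the constraint $x_1\le x_2$. Let $X_1$ be Bernoulli$(1/2)$ and $X_2$ be Bernoulli$(1/2+w)$, with $0\le w\le1/(2\sqrt N)$. Then $\chi^2\le1$ and $\sum_i\mathcal R_N(\mathcal F_i)\le1$. Now let $w=k^2/(2N)$, with $k$ uniform on $\{1,\dots,\lfloor N^{1/4}\rfloor\}$. The number $Z$ of rows equal to $(0,1)$ satisfies $\mathbb E(\sqrt{2Z}-k)^2\le2$. The conditional entropy of $k$ given $Z$ is therefore bounded, and $\mathcal R_N(\mathcal F)\ge\frac14\log N-O(1)$.

We finally determine how much dependence is compatible with the univariate rate. Let $E_i=[0,1]$ with Lebesgue measure. Fix $s,B>0$, $A\ge4$ and $0<\alpha\le1$, and put $\ell=\lceil s\rceil-1$. Let $\Sigma$ be the set of densities $u\ge1/2$ on $[0,1]$ such that

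$$|u^{(\ell)}(x)-u^{(\ell)}(y)|\le B|x-y|^{s-\ell}.$$

For a measurable set $S\subset[0,1]^d$, let $\mathcal F(S)$ consist of the $f\in\mathcal M(\mathbf 1_S)$ which have marginals in $\Sigma$ and satisfy (3). Let

$$R_n(S)=\inf_{\hat f}\sup_{f\in\mathcal F(S)}\mathbb E\,D(f\|\hat f)$$

be the minimax risk from $n$ joint observations, with $R_n(S)=0$ if the class is empty.

**Theorem 3.5.** *Let $\beta=\min(\alpha,2s/(2s+1))$. There are $\kappa_1,\kappa_2>0$, depending only on $s,B,A,\alpha$, such that the following hold for every $n\ge2$.*

*(i) For $d\ge2$ and every $S$, we have $R_n(S)\le\kappa_2\,d\,n^{-\beta}$.*

*(ii) For $d\ge3$ there is a set $S$, depending on $n$, with $R_n(S)\ge\kappa_1\,d\,n^{-\beta}$.*

*(iii) For $d\ge3$ there is a set $S$, depending on $n$, such that every estimator based on $d$ independent samples of size $n$, one from each marginal, has maximal risk at least $d/1000$ over $\mathcal F(S)$.*

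*Remark 3.6.* For $d\ge3$, the univariate rate thus holds uniformly over constraints if and only if $\alpha\ge2s/(2s+1)$. The lower bound $d\,n^{-\alpha}$ will be proved with marginals arbitrarily close to uniform. For $\alpha<1$, the order of the remainder in (5) therefore cannot be improved under (3), even with a larger constant in front of the marginal errors.

## 4 REARRANGEMENTS OF A SAMPLE

In this section $P=f^{\otimes N}$ and $\Pi=\pi_f^{\otimes N}$. The density $\Pi$ is invariant. The density $\bar P$ describes the sample after its columns have been shuffled independently.

### 4.1 *The law of the arrangement*

The first lemma is a quantitative relative of the cyclical invariance of (Bernton, Ghosal, & Nutz 2022). It does not require the maximizer of the entropy to have a product form.

**Lemma 4.1.** *We have $D(P\|\bar P\Lambda)\le N\delta_K(f)$.*

*Proof.* Put $P'=\bar P\Lambda$. Since $\overline{P'}=\bar P$, every invariant function has the same law under $P$ and $P'$.

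Assume first that $\mathcal I_K(f)<\infty$, and let $\nu=(K\pi_f)^{\otimes N}$, which has mass at most one. The invariant set $\{\bar\nu>0\}$ has full measure under $P$, hence under $P'$. On this set $P'=\nu e^\psi$, where $\psi=\log(\bar P/\bar\nu)$ is invariant. The negative part of $\psi$ is integrable under $P'$, because $\nu$ has finite mass, and so it is integrable under $P$. Therefore

$$N\mathcal I_K(f)=\int P\log\frac P\nu=D(P\|P')+\int P\psi=D(P\|P')+\int P'\log\frac{P'}\nu.$$

The density $P'$ is symmetric in the rows, so they have a common density $f'$. For bounded $\varphi$ the function $\sum_j\varphi(x_i^j)$ is invariant. Hence $f'$ has the same marginals as $f$. Relative entropy with respect to a product measure is superadditive, so the last integral is at least $N\mathcal I_K(f')$. This gives $D(P\|P')\le N\Delta_K(f)$.

Now let $h=K\prod_ia_i\in\mathcal P(K)$ with $D(f\|h)<\infty$, and put $V=h^{\otimes N}$. The function $\prod_{i,j}a_i(x_i^j)$ is invariant. Thus $\Lambda=V/\bar V$ on $\{V>0\}$, which has full $P$-measure. It follows that

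$$D(P\|P')=ND(f\|h)+\int P\log\frac{\bar V}{\bar P}=ND(f\|h)-D(\bar P\|\bar V)\le ND(f\|h).\qquad\square$$

### 4.2 *Dependence between the shuffled columns*

Before shuffling, the divergence $D(P\|\Pi)$ is linear in $N$. Shuffling removes almost all of it. The proof assigns entries to rows one at a time, as in the entropy proof of Bregman's theorem (Radhakrishnan 1997). A single step corresponds to the contrastive bound on mutual information (Poole et al. 2019).

**Lemma 4.2.** *For every density $f$, we have $D(\bar P\|\Pi)\le r_N(f)$.*

*Proof.* We may assume $D(f\|\pi_f)<\infty$. Define

$$A_{i,m}(\mathbf x)=\frac1m\sum_{l=1}^mc_i(x^m_{<i},x_i^l),\qquad T_i(\mathbf x)=\prod_{m=1}^N\frac{c_i(x^m_{<i},x_i^m)}{A_{i,m}(\mathbf x)},\qquad T=\prod_{i=2}^dT_i,$$

with $0/0=0$.

Fix $\mathbf x$ and $i$. Let the rows $m=N,N-1,\dots,1$ choose in turn an unused index $l$, with probability proportional to $c_i(x^m_{<i},x_i^l)$. The procedure stops if all available weights vanish. The probability that it produces a given permutation is $T_i/N!$, evaluated after applying that permutation to column $i$. The average of $T_i$ over the permutations of column $i$ is therefore at most one.

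The function $T_i$ does not depend on the columns after the $i$-th. Averaging over column $d$, then column $d-1$, and so on, we get $\bar T\le1$. Hence $\int T\bar P=\int\bar T\bar P\le1$. By Jensen's inequality,

$$\int P\log\frac{T\bar P}P\le0.\tag{6}$$

Since $P/\Pi=\prod_{i,m}c_i(x^m_{<i},x_i^m)$ holds $P$-almost everywhere, so does

$$\log\frac{\bar P}\Pi=\log\frac{T\bar P}P+\sum_{i=2}^d\sum_{m=1}^N\log A_{i,m}.\tag{7}$$

Under $P$, for $l\ne m$, the variable $X_i^l$ has density $f_i$ and is independent of $X^m$. Thus

$$\mathbb E[A_{i,m}\mid X^m]=\frac{c_i(X^m_{<i},X_i^m)+m-1}m.$$

Together with $A_{i,m}\ge c_i(X^m_{<i},X_i^m)/m$, this shows that $\log A_{i,m}$ is integrable. By the conditional Jensen inequality, $\sum_{i,m}\mathbb E\log A_{i,m}\le r_N(f)$. The left side of (7) is invariant, so its expectation under $P$ is $D(\bar P\|\Pi)$. We conclude with (6). $\square$

### 4.3 *Proofs of Theorems 3.1, 3.3 and 3.5 (i)*

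Let $U_i$ be a symmetric density on $E_i^N$, and put $U(\mathbf x)=\prod_iU_i(\mathbf x_i)$. Then $U$ is invariant, and we claim that

$$D(P\|U\Lambda)\le N\delta_K(f)+r_N(f)+\sum_{i=1}^dD(f_i^{\otimes N}\|U_i).\tag{8}$$

Indeed, if the right side is finite, then $P$-almost everywhere

$$\log\frac P{U\Lambda}=\log\frac P{\bar P\Lambda}+\log\frac{\bar P}\Pi+\sum_{i=1}^d\log\frac{f_i^{\otimes N}}{U_i}(\mathbf x_i).$$

Taking expectations and applying Lemmas 4.1 and 4.2 gives (8).

*Proof of Theorem 3.1.* We may assume that the right side of (5) is finite. By (8) with $U_i=g_i^{\otimes N}$, the divergence $D(P\|Q)$ is at most $N$ times this right side. In particular, the denominators in (4) are almost surely positive. Let $q_m$ be the $m$-th ratio in (4). Convexity and the chain rule give

$$\mathbb E\,D(f\|\hat f_n)\le\frac1N\sum_{m=0}^n\mathbb E\,D(f\|q_m)=\frac1ND(P\|Q).\qquad\square$$

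*Proof of Theorem 3.3.* By convexity, symmetrizing $U_i$ does not increase $D(f_i^{\otimes N}\|U_i)$. The upper bound follows by taking each $U_i$ nearly optimal for $\mathcal F_i$ in (8).

For the lower bound we use the redundancy-capacity theorem (Kemperman 1974; Haussler 1997). It states that for any family of laws $P_\theta$,

$$\inf_Q\sup_\theta D(P_\theta\|Q)=\sup I(\theta;Z).$$

Here $I$ is the mutual information, $Z$ has law $P_\theta$ given $\theta$, and the last supremum is over finitely supported priors. Restricting $Q$ to densities changes nothing in our setting, since $Q$ can be replaced by its normalized absolutely continuous part.

Draw $\theta_i\in\mathcal F_i$ independently from finitely supported priors. For each value of $\theta=(\theta_1,\dots,\theta_d)$ fix an element of $\mathcal F$ with these marginals, and let $\mathbf X$ be a sample of size $N$ from it. Independence of the $\theta_i$ and data processing give

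$$\mathcal R_N(\mathcal F)\ge I(\theta;\mathbf X)\ge\sum_iI(\theta_i;\mathbf X)\ge\sum_iI(\theta_i;\mathbf X_i).$$

Given $\theta_i$, the column $\mathbf X_i$ has density $\theta_i^{\otimes N}$. It remains to optimize each prior. $\square$

*Proof of Theorem 3.5 (i).* Use $m=\lfloor n/2\rfloor$ observations for the marginals. Estimate $f_i$ by projection on the piecewise polynomials of degree at most $\ell$ over $M=\lceil m^{1/(2s+1)}\rceil$ equal intervals. In $L^2$, the squared bias is at most $B^2M^{-2s}$ and the variance is at most $(\ell+1)^2M/m$.

Let $g_i$ be the $L^2$ projection of this estimate on the closed convex set $\{u\ge1/2,\ \int u=1\}$, which contains $f_i$. Then

$$\mathbb E\,D(f_i\|g_i)\le\mathbb E\int\frac{(f_i-g_i)^2}{g_i}\le2\,\mathbb E\|f_i-g_i\|_2^2=O(n^{-2s/(2s+1)}).$$

Apply Theorem 3.1 to the remaining observations. Condition (3) also holds with the exponent $\beta\le\alpha$, and $\beta<1$. By Lemma 2.2 the remainder is $O(d\,n^{-\beta})$. $\square$

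## 5 LOWER BOUNDS

### 5.1 *Two standard tools*

We use Assouad's argument in the following form; see (Tsybakov 2009, Chapter 2).

**Lemma 5.1.** *Let $V_1,\dots,V_M$ be disjoint sets, and let $v_b^\pm$ be densities on $V_b$ with $\int\sqrt{v_b^+v_b^-}=1-\eta$. For $\theta\in\{-1,1\}^M$, let $f_\theta$ be a density equal to $p\,v_b^{\theta_b}$ on each $V_b$ and independent of $\theta$ elsewhere. If $p\eta\le1/(2n)$, then the Bayes risk from $n$ observations, under the uniform prior, is at least $Mp\eta/16$.*

*Proof.* We have $D(f_\theta\|\hat f)\ge\sum_b\int_{V_b}(\sqrt{f_\theta}-\sqrt{\hat f})^2$. If $\theta$ and $\theta'$ differ only at $b$, their two losses on $V_b$ add up to at least $p\eta$. The average of their two risks on $V_b$ is therefore at least

$$\frac{p\eta}2\int\min(f_\theta^{\otimes n},f_{\theta'}^{\otimes n})\ge\frac{p\eta}4(1-p\eta)^{2n}\ge\frac{p\eta}{16}.$$

Average over $\theta$ and sum over $b$. $\square$

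The second tool is tensorization. Split the coordinates into consecutive groups, and take a product of constraints, of densities and of priors. By superadditivity of relative entropy, a product of maximum entropy densities has maximum entropy. The ratios $C_i$ are those of the groups, with $C_i=1$ at the start of each group, so (3) is preserved. The Bayes estimator for the loss $D$ is the posterior mean of the density, which factorizes. Hence the Bayes risks of the groups add up. This holds for joint samples and for separate marginal samples.

### 5.2 *A chain of cells*

We construct two distant maximum entropy densities on $[0,1]^3$ whose marginals are almost uniform. A change of mass in one cell is passed along a chain, and is halved at each step. The construction is in the spirit of the observation of (Simons 1977) that the marginals of three variables need not determine the mean of their sum.

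Fix a large integer $L$. The triple $(0,0,0)$ is said to have *type* $0$. For $1\le k\le L$, the three permutations of $(k-1,k-1,k)$ have type $k$. For $\theta\in\{-1,0,1\}$, give each triple of type $k<L$ the weight

$$w_k^\theta=2^{-k}\,\frac{2+\theta(-1)^k}{16}.$$

Choose the weight $w_L^\theta$ of each triple of type $L$ so that the total is one. Summing the geometric series gives

$$3w_L^\theta=\frac12+\frac34\,2^{-L}-\frac\theta{16}\Big(-\frac12\Big)^{L-1}.$$

In each coordinate, the index $k$ has mass $m_k^\theta=w_k^\theta+2w_{k+1}^\theta$, with $w_{L+1}^\theta=0$. Thus

$$m_k^\theta=\frac{2^{-k}}4\quad(k\le L-2),\qquad m_{L-1}^\theta=\frac13+O(2^{-L}),\qquad m_L^\theta=\frac16+O(2^{-L}).\tag{9}$$

Partition $[0,1]$ into intervals $I_0,\dots,I_L$ of lengths $m_0^0,\dots,m_L^0$. Let $S_L$ be the union of the cells $I_{k_1}\times I_{k_2}\times I_{k_3}$ over the above triples. Fix a $C^\infty$ density with compact support in $(0,1)$, and let $\varphi_k$ be the density obtained by mapping it affinely to $I_k$. For $\theta=\pm1$ put

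$$u^\theta=1+\sum_{k=L-1}^L(m_k^\theta-m_k^0)\varphi_k.$$

Then $\int_{I_k}u^\theta=m_k^\theta$ for all $k$. On a cell of type $k$ define

$$v^\theta(x)=w_k^\theta\prod_{i=1}^3\frac{u^\theta(x_i)}{m_{k_i}^\theta},$$

and set $v^\theta=0$ outside $S_L$.

**Lemma 5.2.** *For $L$ large, $v^+$ and $v^-$ are densities with the following properties.*

*(a) The three marginals of $v^\theta$ equal $u^\theta$. The function $u^\theta-1$ vanishes near $0$ and $1$. It tends to zero uniformly as $L\to\infty$, as does each of its derivatives.*

*(b) The marginals of a law on $S_L$ determine the probabilities of all cells, and $v^\theta\in\mathcal M(\mathbf 1_{S_L})$.*

*(c) For all $y>0$, we have $\sum_km_k^\theta\,\mathbf 1\{m_k^\theta<y\}\le4y$.*

*(d) We have $\int\sqrt{v^+v^-}\le1-1/60$.*

*Proof.* Property (a) follows from the definitions and (9), because the lengths of $I_{L-1}$ and $I_L$ stay away from zero.

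For (b), fix a coordinate. The index $k$ occurs there in exactly one triple of type $k$, and otherwise only in triples of type $k+1$. The cell probabilities are thus determined by downward induction from $k=L$. Let $\pi$ be the product of the marginals of $v^\theta$. The ratio $v^\theta/\pi$ is a positive constant on each cell. Every density $f'$ on $S_L$ with the same marginals therefore satisfies

$$D(f'\|\pi)=D(f'\|v^\theta)+D(v^\theta\|\pi),$$

which proves (b).

In (c), the geometric masses contribute at most $2y$, and the last two at most $y$ each.

For (d), the cell $I_0^3$ has mass $3/16$ under $v^+$ and $1/16$ under $v^-$. Hence $1-\int\sqrt{v^+v^-}\ge(\sqrt3-1)^2/32>1/60$. $\square$

### 5.3 *Proof of Theorem 3.5 (ii) and (iii)*

We first record a bound on the dependence ratios. Suppose that $f/\pi_f$ is constant on the cells of a product of interval partitions. On $\{X_i\in I\}$, where $I$ is one of the intervals, we have

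$$C_i=\frac{\mathbb P(X_i\in I\mid X_{<i})}{\mathbb P(X_i\in I)}\le\frac1{\mathbb P(X_i\in I)}.\tag{10}$$

*The rate $d\,n^{-\alpha}$.* Start with $d=3$. Let $p=1/(2n)$ and $M=\lfloor n^{1-\alpha}\rfloor$, so that $Mp\le1/2$. Put $J_b=[(b-1)p,bp)$ for $1\le b\le M$, and $J_0=[Mp,1]$. Let $S$ be the union of $J_0^3$ and of one rescaled copy of $S_L$ in each $J_b^3$, $b\ge1$.

For $\theta\in\{-1,1\}^M$, let $f_\theta$ give mass $p$ to the $b$-th copy, distributed as the rescaled $v^{\theta_b}$. The remaining mass is spread uniformly on $J_0^3$. By Lemma 5.2 (a), the marginals of $f_\theta$ belong to $\Sigma$ once $L$ is large enough in terms of $n,s,B$. The argument for (b) applies to $S$ and gives $f_\theta\in\mathcal M(\mathbf 1_S)$.

For $t\ge2$, (10) shows that $J_0$ does not contribute to $\{C_i>t\}$. By (10) and (c),

$$\mathbb P(C_i>t)\le Mp\,\min\Big(1,\frac4{pt}\Big)\le Mp^{1-\alpha}\Big(\frac4t\Big)^\alpha\le\Big(\frac4t\Big)^\alpha.$$

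The final bound is trivial for $t<2$. Thus $f_\theta\in\mathcal F(S)$. By Lemma 5.1 and (d), the Bayes risk is at least $Mp/960\ge n^{-\alpha}/3840$.

For general $d\ge3$, tensorize $\lfloor d/3\rfloor\ge d/5$ copies of this construction. The other coordinates are uniform and unconstrained.

*The rate $d\,n^{-2s/(2s+1)}$.* Take $S=[0,1]^d$ and independent coordinates. Let $M=\lceil n^{1/(2s+1)}\rceil$, and let $\psi\ne0$ be a $C^\infty$ function with compact support in $(0,1)$ and zero integral. In one coordinate, consider the densities

$$1+aM^{-s}\sum_{b=1}^M\theta_b\,\psi(Mx-b+1).$$

For a small $a=a(s,B)>0$, they belong to $\Sigma$ and satisfy the assumptions of Lemma 5.1, with $p=1/M$ and $\eta$ of order $M^{-2s}$. The Bayes risk is at least a constant times $n^{-2s/(2s+1)}$. Tensorizing over the $d$ coordinates completes the proof of (ii).

*Separate samples.* Take $S=S_L$, with the uniform prior on $\{v^+,v^-\}$. By Lemma 5.2 and (10), both densities are in $\mathcal F(S_L)$ for $L$ large. The observations have density $(u^\pm)^{\otimes3n}$. As in the proof of Lemma 5.1, the Bayes risk is at least

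$$\frac1{120}\int\min\big((u^+)^{\otimes3n},(u^-)^{\otimes3n}\big).$$

By (a), this exceeds $1/200$ for $L$ large. Tensorizing $\lfloor d/3\rfloor$ copies proves (iii). $\square$

## 6 APPLICATION TO ORDER STATISTICS AND OTHER MODELS

### 6.1 *An explicit estimator for order statistics*

Let $S=\{x\in\mathbb R^d:x_1\le\dots\le x_d\}$. Let $f$ be a density on $S$ with marginal distribution functions $F_i$, and put $G_i=F_{i-1}-F_i$. Assume that

$$\text{each }H(f_i)\text{ is finite},\qquad\sum_{i=2}^d\int f_i\,|\log G_i|<\infty.\tag{11}$$

By Theorem 5.4 of (Butucea et al. 2018a), the maximum entropy density $f_{\mathbf F}$ with these marginals exists. Where it is positive, it is given by

$$f_{\mathbf F}(x)=f_1(x_1)\prod_{i=2}^d\lambda_i(x_i)\exp\Big(-\int_{x_{i-1}}^{x_i}\lambda_i\Big),\qquad\lambda_i=\frac{f_i}{G_i}.\tag{12}$$

Here the sums over permutations can be avoided. As in hazard estimation (Andersen et al. 1993), we estimate $G_i$ from the number of observations at risk. The numerator is left to the guess $g_i$:

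$$Y_i(t)=\#\{j\le n:X_{i-1}^j\le t<X_i^j\},\qquad\hat\lambda_i(t)=\frac{(n+1)\,g_i(t)}{1+Y_i(t)}.$$

Let $h_n$ be the function on $S$ obtained from (12) by replacing $f_1$ with $g_1$ and $\lambda_i$ with $\hat\lambda_i$. Integrating over $x_d,\dots,x_1$ in turn gives $\int h_n\le1$. We put $\tilde f_n=h_n/\int h_n$, and choose it arbitrarily if $\int h_n=0$. This estimator has a product form on $S$.

**Theorem 6.1.** *Let $g_1,\dots,g_d$ be fixed densities on $\mathbb R$, and let $X^1,\dots,X^n$ be i.i.d. with a density $f$ on $S$ satisfying (11). Then*

$$\mathbb E\,D(f\|\tilde f_n)\le D(f\|f_{\mathbf F})+\sum_{i=1}^dD(f_i\|g_i)+\sum_{i=2}^d\int f_i\log\Big(1+\frac1{(n+1)G_i}\Big).$$

*The last sum tends to zero. If $G_i\ge\gamma F_i(1-F_i)$ for some $\gamma>0$ and all $i\ge2$, it is at most*

$$2(d-1)\,\frac{1+\log(1+\gamma(n+1))}{\gamma(n+1)}.$$

*Proof.* We may assume that the divergences on the right are finite. Since $\mathbb P(X_{i-1}\le t<X_i)=G_i(t)$, we have $\mathbb E\int_{X_{i-1}}^{X_i}\lambda=\int G_i\lambda$ for any $\lambda\ge0$. By (11), $\int G_i\lambda_i=1$. As $\tilde f_n\ge h_n$, it follows that

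$$D(f\|\tilde f_n)\le D(f\|f_{\mathbf F})+\sum_{i=1}^dD(f_i\|g_i)+\sum_{i=2}^d\Big(\int f_i\log\frac{1+Y_i}{(n+1)G_i}+\int G_i\hat\lambda_i-1\Big).$$

The variable $Y_i(t)$ is binomial with parameters $n$ and $G_i(t)$. Hence

$$\mathbb E\,\frac{(n+1)G_i}{1+Y_i}=1-(1-G_i)^{n+1}\le1,\qquad\mathbb E\log(1+Y_i)\le\log(1+nG_i).$$

This proves the inequality. The last sum tends to zero by (11) and dominated convergence.

For the final claim put $a=1/(\gamma(n+1))$. Since $F_i(X_i)$ is uniform, each term is at most

$$\int_0^1\log\Big(1+\frac a{u(1-u)}\Big)du\le2\int_0^1\log\Big(1+\frac au\Big)du\le2a\big(1+\log(1+1/a)\big).\qquad\square$$

*Remark 6.2.* The condition on $G_i$ holds for every density $\exp(\sum_i\ell_i(x_i))$ on $S\cap[0,1]^d$ with bounded $\ell_i$, without any regularity. Indeed, up to constants depending on $d$ and on the bounds,

$$G_i(t)\asymp t^{i-1}(1-t)^{d-i+1},\qquad F_i(t)\lesssim t^i,\qquad1-F_i(t)\lesssim(1-t)^{d-i+1}.$$

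It also holds for Weibull marginals with a common shape and strictly increasing scales. There $1-F_{i-1}=(1-F_i)^{b_i}$ with $b_i>1$, and we may take $\gamma=\min_i\min(1,b_i-1)$.

### 6.2 *Bounded and Lipschitz costs*

For many kernels the remainder is bounded uniformly over all marginals. The following argument extends to $d$ components a covering bound used for $d=2$ in (Stromme 2023).

**Lemma 6.3.** *Let $K>0$, and let each $E_i$ be partitioned into $M_i$ measurable sets. Assume that $K(x)\le e^\omega K(x')$ whenever $x$ and $x'$ differ in a single coordinate and its two values lie in the same set. Then every $f\in\mathcal P(K)$ satisfies $\chi^2(f)\le e^{2\omega}\sum_{i=2}^dM_i$.*

*Proof.* Write $f_{1:i}(z,t)=a_i(t)\psi(z,t)$. For $t,t'$ in the same set $V$ we have $\psi(z,t)\le e^\omega\psi(z,t')$. The conditional density of $X_{<i}$ given $X_i=t$ therefore satisfies $p(z\mid t)\le e^{2\omega}p(z\mid t')$. Integrating over $t'\in V$ against $f_i$ gives

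$$p(z\mid t)\,\mathbb P(X_i\in V)\le e^{2\omega}f_{1:i-1}(z).$$

Thus $C_i\le e^{2\omega}/\mathbb P(X_i\in V)$ on $\{X_i\in V\}$, and $\mathbb EC_i\le e^{2\omega}M_i$. $\square$

If $\log K$ is bounded, every choice of marginals has a maximum entropy density, and it belongs to $\mathcal P(K)$ (Carlier & Laborde 2020, with the marginals as reference measures). Theorem 3.3 then applies to arbitrary classes $\mathcal F_i$, with a gap $O(\log N)$. Two cases deserve mention.

- If changing one coordinate changes $\log K$ by at most $\omega$, then $\chi^2(f)\le e^{2\omega}(d-1)$. This covers Gibbs measures with bounded local interactions, at any temperature.
- If $E_i=[0,1]^k$ and $K=e^{-W/\varepsilon}$, where $W\ge0$ is $1$-Lipschitz in each component, then $\chi^2(f)\le e^2(d-1)\lceil\sqrt k/\varepsilon\rceil^k$. The remainder in (1) is linear in $d$ and polynomial in $1/\varepsilon$.

### 6.3 *Hidden constraints*

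Butucea et al. (2015) suspected that their flaw data obeyed constraints beyond the ordering. Candidate constraints are easily included. Let $(K_k)$ be a countable family of kernels, with associated functions $\Lambda_k$ and positive weights $p_k$ summing to one. Use $\Lambda=\sum_kp_k\Lambda_k$ in (4). Since $\Lambda\ge p_k\Lambda_k$, inequality (8) shows that (5) holds with $\delta_K(f)$ replaced by

$$\inf_k\Big(\delta_{K_k}(f)+\frac{\log(1/p_k)}{n+1}\Big).\tag{13}$$

For example, let $\varphi_1,\dots,\varphi_q$ be known functions with values in $[-1,1]$, such as indicators of joint upper tails. Suppose that $f\in\mathcal P(K_\theta)$, where $K_\theta=\mathbf 1_S\,e^{\theta\cdot\varphi-q}$ and $\theta\in[-1,1]^q$ is unknown.

With $N=n+1$, take equal weights on a regular grid of $\lceil q\sqrt N\rceil^q$ parameters. Some grid point $\theta'$ satisfies $\|(\theta'-\theta)\cdot\varphi\|_\infty\le N^{-1/2}$. The density $h\propto fe^{(\theta'-\theta)\cdot\varphi}$ belongs to $\mathcal P(K_{\theta'})$, and Hoeffding's lemma gives $D(f\|h)\le1/(2N)$. Thus (13) is at most $(q\log\lceil q\sqrt N\rceil+1/2)/N$.

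## 7 CONCLUSIONS

With joint observations and a known constraint, estimating a maximum entropy distribution reduces to estimating its marginals, up to the remainder $r_{n+1}(f)/(n+1)$. The geometry of the constraint and the regularity of the factors enter the reduction only through the dependence ratios. For $d\ge3$, the remainder has the right order under polynomial tails with $\alpha<1$, and joint observations cannot in general be replaced by separate marginal samples.

Three questions remain open. The estimator (4) involves sums over permutations and high-dimensional integrals, and we have an explicit substitute only for the ordering constraint. The logarithm is needed for the cumulative risk by Remark 3.4, but we do not know whether it is needed in (1). Finally, our chain of cells uses three coordinates, so for $d=2$ and $\alpha<2s/(2s+1)$ the bound of Theorem 3.5 (i) may not be optimal.
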